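# Sample-optimal Learning of Weighted Matchings: from Total Rewards to Assignments without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning systems have to assign $n$ objects to $n$ roles, but can judge an assignment only by its total, noisy reward. General best-arm identification methods for this full-bandit feedback use at least order $n^2$ rounds. If the reward comes from one hidden matching, binary search and sparse recovery do better but lose logarithmic factors, and the coin-weighing schemes that avoid such factors need exact answers. In this paper, we determine the sample complexity for arbitrary unknown weights $0<w_{(1)}\le\dots\le w_{(n)}$ and Gaussian noise of variance $\sigma^2$. For every weight vector it is of order
$$H=n+\sigma^2\sum_{k\ge2}w_{(k)}^{-2}.$$
We give a polynomial-time learner that is not told the weights and finds the matching from $O(H)$ rounds. We show that $\Omega(H)$ rounds are necessary even if the weights are known and every played pair is observed separately. Certifying the answer with confidence $1-\delta$ adds a necessary term $\sigma^2w_{(2)}^{-2}\log(1/\delta)$, and an iterated-logarithm term that disappears if $w_{(2)}$ is known up to a constant factor. Our main tool is an adaptive sparse recovery scheme in which searches at different stages share the same measurements and are separated only later.

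## 1 Introduction

Choosing a one-to-one assignment is a basic step in many learning problems, for instance when matching workers to jobs, users to channels, or the coordinates of a learned representation to the inputs of a fixed predictor. Often the individual pairs cannot be evaluated. We can only try a complete assignment and observe how well the whole system performs. This is called *full-bandit feedback* (Rejwan and Mansour, 2020; Du et al., 2021).

We study the case in which each object has one correct role. Object $i$ earns an unknown bonus $w_i>0$ in that role, on top of arbitrary effects of the objects and the roles. How many noisy total rewards are needed to find all the correct roles?

Existing techniques face two obstacles. First, there are about $n\log n$ bits to learn, while an uninformed assignment contains $O(1)$ correct pairs. One binary search per object therefore costs order $n\log n$ rounds even without noise. Second, the known way to beat binary search is to pack several answers into the digits of one exact integer (Martinsson and Su, 2020; Martinsson, 2022). With unknown real weights and noise there are no such digits. The contribution of one search cannot be subtracted until its weight is known precisely, and precise weights only become affordable late in that search.

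In this paper, we overcome both obstacles and obtain matching upper and lower bounds for every weight vector. Our learner alternates between two steps: (i) recover a constant fraction of the remaining pairs with a linear number of measurements (Thm. 1); (ii) test these pairs and remove them. In the first step, searches at all stages are superposed. We store each measurement and decode it only after the searches that interfere with it have advanced one stage further. We call this *delayed cancellation*.

The resulting learner succeeds with any budget that exceeds a constant multiple of $H$ (Thm. 3), and it can certify its answer at any confidence level (Thm. 4). No learner can improve on $H$, for any weight vector (Thm. 5). In particular, if all weights are at least a known $\Delta$, the minimax sample complexity is
$$\Theta\Big(n+\frac{\sigma^2}{\Delta^2}\big(n+\log\tfrac1\delta\big)\Big).$$

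## 2 Related Work

Our problem is an instance of best-arm identification in linear bandits (Soare et al., 2014; Fiez et al., 2019). Efficient methods for combinatorial actions with full-bandit feedback are given by Kuroki et al. (2020), Rejwan and Mansour (2020) and Du et al. (2021). These methods estimate a general reward vector, which for perfect matchings has $(n-1)^2+1$ identifiable dimensions. Sentenac et al. (2021) exploit rank-one structure in matching bandits, but observe each played pair. Methods for sparse linear bandits (Hao et al., 2020) pay a logarithm of the dimension.

Adaptive compressed sensing recovers a $k$-sparse vector in dimension $d$ from $O(k\log d)$ measurements at nearly optimal signal strength (Malloy and Nowak, 2014). For approximately sparse vectors, $O(k\log\log(d/k))$ measurements suffice (Indyk et al., 2011). Both methods use measurement vectors that are not available to us, and both counts are superlinear in $k$. From Indyk et al. we take the ideas of hashing into buckets and of shrinking each bucket at a doubly exponential rate. Choi (2013) reconstructs graphs with real weights from an optimal number of queries, but these are noiseless sums over arbitrary vertex sets.

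The closest line of work concerns Mastermind. With unit weights and no noise, our problem is *permutation Mastermind*. Its published bounds are $\Omega(n)$ and $O(n\log n)$ (Ko and Teng, 1986; El Ouali et al., 2018), and Larcher et al. (2022) list the gap as open. Martinsson and Su (2020) obtain $O(n)$ queries when a query may repeat colors, and we use their idea of letting searches of different depths share a query. Martinsson (2022) extends it to general games with integer feedback, and announces an optimal solution of permutation Mastermind for a companion paper. Our contribution concerns real weights and noise, which that framework does not cover. To our knowledge, neither a linear bound in this setting nor the optimal dependence on the weights was known.

We also use several classical tools. Our triangular Walsh code is a variant of the coin-weighing codes of Lindström (1965) and Bshouty (2009). Superposition with successive cancellation is due to Cover (1972), and postponed decoding appears in multi-user information theory (Willems and van der Meulen, 1985). We test pairs with a Hadamard design, as Rejwan and Mansour (2020) do. Our lower bound combines a swap with a truncation, in the spirit of Simchowitz et al. (2017).

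## 3 Framework and Main Definitions

Let $n\ge3$ and let $\theta\in\mathbb R^{n\times n}$ be an unknown reward matrix. In each round the learner plays a permutation $\rho$ of $\{1,\dots,n\}$ and observes
$$\sum_{i=1}^n\theta_{i\rho(i)}+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2).$$
The noise is independent across rounds and $\sigma>0$ is known.

**Assumption 1.** There are a permutation $\pi$, weights $w_1,\dots,w_n>0$, and row and column effects $\alpha,\beta\in\mathbb R^n$ such that
$$\theta_{ij}=\alpha_i+\beta_j+w_i\,\mathbb 1\{j=\pi(i)\}.$$

All of $\pi,w,\alpha,\beta$ are unknown, and we assume no bounds on their values. The unique best action is $\pi$. We call a pair $(i,j)$ *correct* if $j=\pi(i)$.

**Definition 1.** A learner is *$\delta$-correct* on a set of instances if, on each of them, it stops after an almost surely finite number $T$ of rounds and outputs $\pi$ with probability at least $1-\delta$.

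Writing $w_{(1)}\le\dots\le w_{(n)}$ for the sorted weights, we define
$$H=n+\sum_{k=2}^n\frac{\sigma^2}{w_{(k)}^2},\qquad v=\frac{\sigma^2}{w_{(2)}^2}.$$
The smallest weight does not appear, because the last pair is determined by the others. All constants, including those in $O(\cdot)$, are universal. Running time counts operations on real numbers.

## 4 Sparse Recovery with Delayed Cancellation

In this section we solve an auxiliary problem, to which we reduce the matching problem in Sec. 5. Proofs are in App. A.

Let $E$ be the edge set of the complete graph on $m$ vertices. The unknown is a vector $x\in[0,\infty)^E$ whose support has maximum degree at most two. A *measurement* is a vector $q\in\{-1,0,1\}^E$ whose support also has maximum degree at most two. It returns $\langle q,x\rangle$ plus independent $\mathcal N(0,1)$ noise. We write $x(A)=\sum_{e\in A}x_e$.

**Method.** Let $M=1000m$ and $b=2^{19}$, and let the constant $K_0$ be a sufficiently large power of $256$. Set
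$$K_{s+1}=K_s^8,\qquad L_s=K_s^{1/8},\qquad S=\max\{s:K_{s+2}\le m^{1/8}\},\qquad N=K_{S+2}/2 .$$
The method has four components, which are combined in Alg. 1.

*Buckets and windows.* Assign each edge independently to one of $M$ uniformly chosen buckets. Remove every edge that shares a vertex with another edge of its bucket, so that bucket $\tau$ is left with a matching $A_\tau^0$. Averaging $K_0^5$ measurements of this matching gives
$$\mu_\tau=x(A^0_\tau)+\xi_\tau,\qquad \xi_\tau\sim\mathcal N(0,K_0^{-5}).$$
Drop the buckets with $\mu_\tau<1$ and sort the others by decreasing $\mu_\tau$. Cut the list into *windows* of $N^2$ consecutive buckets, dropping an incomplete last window. Each window consists of $N$ consecutive *batches* of $N$ buckets.

Windows are processed separately. Within a window, $\lambda\ge1$ denotes the smallest $\mu_\tau$. The window is *flat* if all its buckets have $\mu_\tau\le2\lambda$, and *steep* otherwise.

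Each bucket keeps a shrinking candidate set $A_\tau$ and passes through the *scales* $s=0,\dots,S+1$. We write $A_\tau^s$ for its set on entering scale $s$. At scale $s$ it uses a weight estimate $\hat x_\tau^s$. At scale $0$, and at every scale in a steep window, we set $\hat x^s_\tau=\mu_\tau$.

*Probes.* A probe consists of $2N$ measurements that are shared by at most one batch per scale. Each scale has a block length $k$ and a number of labels $\ell$:

- in a *location probe*, scale $s$ uses $(k,\ell)=(K_s,L_s)$;
- in a *weight probe*, scale $s$ uses $(k,\ell)=(K_{s+1},1)$.

For each scale, split the $2N$ indices into consecutive blocks of length $k$, and place $k/2$ buckets of the batch in each block, in their sorted order. Any two blocks are nested or disjoint. We say that $\tau'\neq\tau$ *covers* $\tau$ if the block of $\tau'$ contains that of $\tau$. Before measuring, we *prune* all sets simultaneously: an edge is removed from $A_\tau$ if one of its endpoints meets at least two edges of buckets that cover $\tau$.

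Identify a block with $\{0,1\}^\nu$, where $\nu=\log_2k$. Give its buckets distinct sets $a\subseteq\{1,\dots,\nu\}$ with $|a|\ge\nu/2$. Let $\chi_a(u)=(-1)^{\sum_{i\in a}u_i}$, and let $[u]_a\in\{0,\dots,\ell-1\}$ be the integer whose binary digits are the entries of $u$ at the first $\log_2\ell$ elements of $a$. With a fresh uniform sign $\epsilon_\tau$, define the codewords and the decoding functional of $\tau$ by
$$c_{\tau,\phi}(u)=\epsilon_\tau\,\chi_a(u)\,\mathbb 1\{[u]_a<\phi\}\quad(0\le\phi\le\ell),\qquad z_\tau(y)=\frac{\epsilon_\tau}{k}\sum_{u}\chi_a(u)\,y_u .$$
Here $u$ ranges over the block of $\tau$, and the codewords vanish outside it.

Each edge $e\in A_\tau$ draws a fresh uniform label $\phi(e)\in\{1,\dots,\ell\}$ and has coefficient $c_{\tau,\phi(e)}(u)$ in measurement $u$. We add independent $\mathcal N(0,\lambda^2-1)$ noise to each answer, so the probe returns
$$y=\sum_\tau\sum_{e\in A_\tau}x_e\,c_{\tau,\phi(e)}+\mathcal N(0,\lambda^2I).\tag{1}$$

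*Decoding.* In a location probe we process the buckets by decreasing scale, and within a scale by decreasing $|a|$. Starting from $y^{\rm res}=y$, for bucket $\tau$ at scale $s$ we set
$$\hat\phi_\tau=\operatorname*{arg\,min}_{0\le\phi\le L_s}\Big|z_\tau(y^{\rm res})-\hat x^s_\tau\frac{\phi}{L_s}\Big|,\qquad y^{\rm res}\leftarrow y^{\rm res}-\hat x^s_\tau\,c_{\tau,\hat\phi_\tau},\tag{2}$$
taking the smallest minimizer. We then keep in $A_\tau$ only the edges with label $\hat\phi_\tau$.

In a weight probe, the estimate for bucket $\tau$ at scale $s$ is
$$\hat x_\tau^s=z_\tau\Big(y-\sum_{s'>s}\ \sum_{\tau'\text{ at scale }s'}\hat x_{\tau'}^{\,s'+1}\,c_{\tau',1}\Big).\tag{3}$$
This is where cancellation is delayed. A bucket at scale $s'$ is subtracted using its estimate from scale $s'+1$, which does not yet exist when $y$ is observed.

*Schedule.* To make these estimates available in time, define delays and offsets
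$$d_s=4^{S+1-s},\qquad o_1=0,\qquad o_{s+1}=o_s+d_s+1 .$$

> **Algorithm 1: Sparse recovery with delayed cancellation**
>
> 1. Form the buckets and windows. Carry out steps 2 and 3 for each window.
> 2. For each bucket, run $b$ location probes at scale $0$. Each consists of one block of length $K_0$ that holds only this bucket.
> 3. For $t=1,\dots,2N$, ignoring batch numbers outside $\{1,\dots,N\}$:
>    - If the window is flat, run a weight probe with batch $t-o_s$ at scale $s$, for $1\le s\le S$. Run a separate weight probe with batch $t-o_{S+1}$ at scale $S+1$.
>    - If the window is flat, compute $\hat x^s$ for batch $t-o_s-d_s$ by (3) from its probe at time $t-d_s$, for $1\le s\le S+1$.
>    - Run and decode $b$ successive location probes with batch $t-o_s-d_s$ at scale $s$, for $1\le s\le S$.
> 4. Return the union of all sets $A_\tau^{S+1}$.

**Theoretical Analysis.** Each bucket passes through $\Theta(\log\log m)$ scales. Because the scales share their measurements, the cost per bucket is nevertheless constant.

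**Theorem 1.** *There is a constant $m_*$ such that the following holds for $m\ge m_*$. Whatever answers it receives, Alg. 1 makes $O(m)$ measurements and runs in polynomial time. With probability at least $0.9$, it returns a subset of the support of $x$ that contains all but at most $m/8$ of the edges with $x_e\ge2$.*

The theorem places no upper bound on $x$, and it allows nonzero entries far below the noise level.

## 5 Matching Identification with Unknown Weights

We now turn Alg. 1 into a learner that plays only complete permutations. Proofs are in App. B.

**Method.** Suppose some correct pairs have been fixed and $m$ rows remain. Extend the fixed pairs to a uniformly random permutation $\rho$. For remaining rows $i\ne j$, the gain from swapping their columns is
$$\gamma_{\{i,j\}}=\theta_{i\rho(j)}+\theta_{j\rho(i)}-\theta_{i\rho(i)}-\theta_{j\rho(j)} .$$
With probability at least $1/3$, $\rho$ is wrong on all remaining rows. In that case
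$$\gamma_{\{i,j\}}=w_i\mathbb 1\{\pi(i)=\rho(j)\}+w_j\mathbb 1\{\pi(j)=\rho(i)\},\tag{4}$$
so $\gamma\ge0$ and its support has maximum degree at most two.

To measure $\gamma$ on a signed matching, play $\rho$ with the positive edges swapped, play $\rho$ with the negative edges swapped, and subtract the rewards. A graph of maximum degree two splits into three matchings, so a measurement takes six rounds and has variance $6\sigma^2$. Averaging $6r$ repetitions and rescaling gives a unit-variance measurement of $x=\sqrt r\,\gamma/\sigma$.

We also need a test for proposed pairs.

**Lemma 2.** *Let $\mathcal C$ be a set of at most $P$ pairs, with at most $d$ in each row and column. Using $O(dP)$ rounds, one can compute for each $(i,j)\in\mathcal C$ two Gaussian statistics of variance at most $\sigma^2/P$. If $(i,j)$ is correct, both means are at least $w_i$. Otherwise, at least one mean is nonpositive.*

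We call the smaller of the two statistics the *score* of the pair at *precision* $P$.

A *trial* with parameter $r$ draws $\rho$ and runs Alg. 1 on $x=\sqrt r\,\gamma/\sigma$. If the output has a vertex of degree above two, the trial accepts nothing. Otherwise, each output edge $\{i,j\}$ proposes the pairs $(i,\rho(j))$ and $(j,\rho(i))$. The trial scores them at precision $2rm$ and accepts those with score at least $\sigma/\sqrt r$.

> **Algorithm 2: Finding the matching with integer budget $B\ge n$**
>
> The constants $C_1,C_2,m_0$ are chosen in App. B.
>
> 1. While $m>m_0$ rows remain, carry out a *stage*:
>    - Run trials, starting at $r=\lceil B/m^2\rceil$ and doubling $r$ after every ten trials, until one trial accepts at least $m/4$ pairs.
>    - Fix the pairs accepted by that trial.
> 2. Score all $m^2$ remaining pairs at precision $C_2B$. Fix those with score above $\sigma/(2\sqrt B)$.
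> 3. Return a permutation that extends the fixed pairs.
>
> If step 1 reaches $100C_1B$ rounds, or two fixed pairs conflict, stop and return any permutation.

**Theoretical Analysis.** The doubling rule divides the budget among the stages without knowledge of the weights.

**Theorem 3.** *Alg. 2 uses $O(B)$ rounds and time polynomial in $B$. Under Assump. 1, if $B\ge H$, it returns $\pi$ with probability at least $0.95$.*

To certify the answer, fix $\delta\in(0,1/4]$ and an integer $v_0\ge0$. The latter is an optional guess of $v$ and may be zero. For $t=1,2,\dots$, run Alg. 2 with budget $B_t=2^t(n+v_0)$, and score the $n$ pairs of its output at precision $B_t$. Stop with this output if at least $n-1$ scores exceed
$$\kappa_t=\sigma\sqrt{2\log(4t^2/\delta)/B_t}.$$

**Theorem 4.** *This learner is $\delta$-correct on all instances that satisfy Assump. 1, and*
$$\mathbb E[T]=O\Big(H+v_0+v\log\frac1\delta+v\log\log\Big(3+\frac{v}{n+v_0}\Big)\Big).$$

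The bound simplifies to $O(H+v\log(1/\delta))$ if $v_0$ is within a constant factor of $v$. It does so with $v_0=0$ whenever $v=O(n)$.

## 6 A Matching Lower Bound

The next result applies to each weight vector separately, and to learners that are tailored to it. The proof is in App. C.

**Theorem 5.** *Fix any $w\in(0,\infty)^n$ and $\delta\in(0,1/4]$. Suppose a learner is $\delta$-correct on the $n!$ instances with weights $w$ and $\alpha=\beta=0$. Then*
$$\frac1{n!}\sum_\pi\mathbb E_\pi[T]=\Omega\Big(H+v\log\frac1\delta\Big).$$
*The same holds if the learner instead observes every played entry $\theta_{i\rho(i)}$ with independent $\mathcal N(0,\sigma^2)$ noise.*

Taking $v_0=\lceil\sigma^2/\Delta^2\rceil$ in Thm. 4, and all weights equal to $\Delta$ in Thm. 5, gives the minimax rate.

**Corollary 6.** *Let $\Delta>0$ be known and $\delta\in(0,1/4]$. Over the instances with $\min_iw_i\ge\Delta$, the optimal worst-case expected number of rounds of a $\delta$-correct learner is $\Theta\big(n+\sigma^2\Delta^{-2}(n+\log(1/\delta))\big)$.*

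## 7 Conclusions and Discussion

We have determined how many noisy total rewards are needed to find a hidden weighted matching. Each object except the weakest contributes a constant plus its inverse signal-to-noise ratio. Observing only the total costs no more than a constant factor.

Our results have several limitations. The constants are very large, so the algorithm establishes the rate but is not practical. When nothing is known about $w_{(2)}$, the certified bound has an iterated-logarithm term that our lower bound does not match. A term of this kind is unavoidable in ordinary bandits (Jamieson et al., 2014), but we have not proved that here. Finally, we assume Gaussian noise of known variance and no interactions outside the hidden matching. Extending delayed cancellation to approximately sparse rewards would be a natural next step.

## References

- N. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. *COLT*, 2009.
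- S.-S. Choi. Polynomial time optimal query algorithms for finding graphs with arbitrary real weights. *COLT*, 2013.
- T. Cover. Broadcast channels. *IEEE Trans. Inf. Theory*, 1972.
- Y. Du, Y. Kuroki, W. Chen. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*, 2021.
- M. El Ouali, C. Glazik, V. Sauerland, A. Srivastav. On the query complexity of black-peg AB-Mastermind. *Games*, 2018.
- T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
- K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
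- K.-I. Ko, S.-C. Teng. On the number of queries necessary to identify a permutation. *J. Algorithms*, 1986.
- Y. Kuroki, L. Xu, A. Miyauchi, J. Honda, M. Sugiyama. Polynomial-time algorithms for multiple-arm identification with full-bandit feedback. *Neural Computation*, 2020.
- M. Larcher, A. Martinsson, A. Steger. Solving static permutation Mastermind using $O(n\log n)$ queries. arXiv:2103.02527, 2022.
- B. Lindström. On a combinatorial problem in number theory. *Canad. Math. Bull.*, 1965.
- M. Malloy, R. Nowak. Near-optimal adaptive compressed sensing. *IEEE Trans. Inf. Theory*, 2014.
- A. Martinsson. Optimal schemes for combinatorial query problems with integer feedback. arXiv:2203.09496, 2022.
- A. Martinsson, P. Su. Mastermind with a linear number of queries. arXiv:2011.05921, 2020.
- I. Rejwan, Y. Mansour. Top-$k$ combinatorial bandits with full-bandit feedback. *ALT*, 2020.
- F. Sentenac, J. Yi, C. Calauzènes, V. Perchet, M. Vojnović. Pure exploration and regret minimization in matching bandits. *ICML*, 2021.
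- M. Simchowitz, K. Jamieson, B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.
- F. Willems, E. van der Meulen. The discrete memoryless multiple-access channel with cribbing encoders. *IEEE Trans. Inf. Theory*, 1985.

## A Proofs for Sparse Recovery with Delayed Cancellation

We first choose $K_0$ large enough, and then $m_*$. The support of $x$ has at most $m$ edges. We refer to step 1 of Alg. 1 as the *initial phase*. It determines the block of every bucket in every probe.

Let $\tau,\tau'$ be buckets in a probe with block lengths $k,k'$. The definitions give
$$z_\tau(c_{\tau,\phi})=\phi/\ell,\qquad |z_\tau(c_{\tau',\phi})|\le\min\{1,k'/k\}.\tag{5}$$
Suppose $\tau'\ne\tau$ lies in the same block and its set satisfies $|a'|\le|a|$. Then $c_{\tau',\phi}$ depends only on the coordinates in $a'$, and $a\not\subseteq a'$. Summing over a coordinate in $a\setminus a'$ gives
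$$z_\tau(c_{\tau',\phi})=0.\tag{6}$$
In a weight probe, (6) holds for all $\tau'\ne\tau$ in the same block, by orthogonality of characters.

**Lemma A.1.** *Alg. 1 is well defined and makes $O(m)$ valid measurements. In every probe, buckets at lower scales have no larger $\mu_\tau$ than buckets at higher scales.*

*Proof.* The sets $A_\tau$ are disjoint matchings. Suppose that after pruning three edges of one measurement meet at a vertex. They belong to three buckets with nested blocks. The bucket with the smallest block is covered by the other two, so its edge would have been pruned. Hence all measurements are valid.

Consider the shared weight probe at time $t$. For its batch at scale $s'$, the estimate $\hat x^{s'+1}$ is computed at time $t+d_{s'}+1+d_{s'+1}\le t+3d_{s'}$. For $s<s'$ this is earlier than $t+d_s$, when (3) needs it. Moreover $o_{S+1}+d_{S+1}\le4^{S+1}\le N$, so every batch finishes by time $2N$.

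Steps 1 and 2 use at most $M(K_0^5+bK_0)$ measurements. Step 3 uses at most $4(b+2)N^2$ for each window of $N^2$ buckets. Finally, $o_s$ and $o_s+d_s$ increase with $s$, so lower scales hold later batches. ∎

The next lemma does not assume that any decoding is correct. This is the purpose of the added noise in (1): decoding errors cannot carry a very light edge to a high scale, where it would disturb many other buckets.

**Lemma A.2.** *Condition on the initial phase. Let $1\le s\le S+1$ and $p_s=K_s^{-2048}$.*

1. *An edge with $x_e\le\lambda K_s^{-1/16}$ belongs to $A_\tau^s$ with probability at most $p_s$.*
2. *Two distinct edges both belong to $A_\tau^s$ with probability at most $p_s$.*

*Proof.* Consider one of the $b$ location probes of $\tau$ at scale $s-1$, and suppose that $e\in A_\tau$ after pruning. Condition on the past, all signs, and the labels of all other edges. By (1),
$$y\sim\mathcal N\big(y_0+x_ec_{\tau,\phi(e)},\,\lambda^2I\big),$$
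where $y_0$ does not depend on $\phi(e)$. The shift has norm at most $x_eK_{s-1}^{1/2}=x_eK_s^{1/16}\le\lambda$. Rule (2) does not read the labels, so $\hat\phi_\tau$ is a fixed function of $y$. By Lemma D.1, $e$ is kept with probability at most
$$(3/L_{s-1})^{1/2}\le L_{s-1}^{-1/4}=K_s^{-1/256}.$$
Two edges are both kept only if their labels agree, which has probability $1/L_{s-1}\le K_s^{-1/256}$. Multiplying over the $b=256\cdot2048$ probes proves both claims. ∎

For a bucket $\tau$ in a probe, define its *interference* $I_\tau$ as $z_\tau$ applied to the sum of the noise and all terms of (1) from lower scales. For $1\le s\le S+1$, we say that $\tau$ has a *fault at scale $s$* if one of the following occurs.

- **(F1)** $A^s_\tau$ contains two support edges, or a support edge with $x_e\le\lambda K_s^{-1/16}$.
- **(F2)** A support edge of $\tau$ is pruned at scale $s$.
- **(F3)** In a probe of $\tau$ at scale $s$ with block length $k$, we have $|I_\tau|>\mu_\tau k^{-1/4}$.

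**Lemma A.3.** *The expected number of buckets with a fault at scale $s$ is at most $MK_s^{-100}$.*

*Proof.* (F1). The expected number of pairs of support edges in a common bucket is at most $m^2/M\le m$. By Lemma A.2, this fault contributes at most $2mp_s$.

(F2). Suppose a support edge $e$ is pruned. At each endpoint of $e$ there is at most one other support edge. So some adjacent edge $f$ with $x_f=0$ lies in $A^{s'}_{\tau'}$, for a covering bucket $\tau'$ at a scale $s'\ge s$. Over both types of probes, at most $K_{s'+1}$ buckets cover $\tau$ at scale $s'$, and they are determined by the initial phase. Each starts with at most two edges adjacent to $e$. By Lemma A.2, this fault contributes at most
$$m\sum_{s'\ge s}2K_{s'}^8\,p_{s'}\le4mK_s^8\,p_s.$$

(F3). Fix one of the at most $b+1$ probes of a bucket at scale $s$, with block length $k\ge K_s$. Its block contains at most $k/2$ buckets $\tau'$ from each lower scale. The block lengths $k'$ of these scales satisfy $\sum k'^2\le2k^{1/4}$.

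Suppose first that all these buckets have $|\xi_{\tau'}|\le k^{1/16}$. Nonnegativity of $x$, Lemma A.1 and $\mu_\tau\ge1$ give
$$x(A_{\tau'})\le\mu_{\tau'}+k^{1/16}\le2\mu_\tau k^{1/16}.$$
Condition on the past, the labels and $\epsilon_\tau$. Then $I_\tau$ is the sum of a Gaussian of variance $\lambda^2/k$ and of the independent signs $\epsilon_{\tau'}$ times fixed coefficients. By (5), each coefficient is at most $2\mu_\tau k^{1/16}k'/k$ in absolute value. Hence $I_\tau$ is sub-Gaussian with variance proxy at most
$$\mu_\tau^2\big(k^{-1}+4k^{-5/8}\big)\le5\mu_\tau^2k^{-5/8},$$
and (F3) has probability at most $2\exp(-k^{1/8}/10)$.

The expected number of buckets with $|\xi_{\tau'}|>k^{1/16}$ is at most $2M\exp(-k^{1/8}/2)$. Each of them violates our supposition for at most $sk/2\le k^2$ buckets $\tau$. So each of the probes contributes at most $4Mk^2\exp(-k^{1/8}/10)$.

For large $K_0$, the three contributions sum to at most $MK_s^{-100}$. ∎

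We next show that the initial weight estimates suffice in almost all steep windows. Call a steep window *exact* if each of its buckets has a support edge $e\in A_\tau^0$ with $|\mu_\tau-x_e|\le\lambda/m$, while all its other edges have weight at most $\lambda/m$.

**Lemma A.4.** *The expected number of buckets in steep windows that are not exact is $O(m^{3/4}\log m)$.*

*Proof.* We may assume that all $|\xi_\tau|\le m/4$, since the complementary event contributes $o(1)$. To a steep window with largest value $\Lambda$ and smallest value $\lambda$, associate the interval $R=[\lambda/m^3,2\Lambda]$.

If a steep window precedes another with values $\Lambda',\lambda'$, then $\lambda\ge\Lambda'>2\lambda'$. Thus only $O(\log m)$ steep windows have $\lambda<m^2$. If a number $g$ lies in the intervals of $j\ge2$ steep windows, the first of them has $2^{j-3}g\le\lambda\le m^3g$, so $j=O(\log m)$. It follows that only $O(\sqrt m\log m)$ steep windows have more than $\sqrt m$ support edges with weight in $R$.

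Rank the support edges by weight, and call two of them *close* if their ranks differ by at most $\sqrt m$. The expected number of close pairs in a common bucket is at most $m^{3/2}/M\le\sqrt m$.

Consider a steep window with $\lambda\ge m^2$, at most $\sqrt m$ support weights in $R$, and no close pair in any bucket. Each of its buckets has total weight between $\lambda/2$ and $2\Lambda$. Its edges with weight below $R$ have total weight at most $\lambda/m^2$. So it has an edge $e$ with weight in $R$, and only one, because two such edges would be close. Finally,
$$|\mu_\tau-x_e|\le m/4+\lambda/m^2\le\lambda/m,$$
so the window is exact. The claim follows because each window has $N^2\le m^{1/4}$ buckets. ∎

From now on we consider only buckets in flat or exact windows. A bucket is *intact at scale $s$* if $x(A_\tau^{s+1})=x(A_\tau^s)$. It is *sound at scale $s$* if it has no fault there and, in case its window is flat,
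$$|\hat x^s_\tau-x(A^s_\tau)|\le3\lambda K_s^{-2}.\tag{7}$$

**Lemma A.5.**

1. *Let $1\le s\le S+1$, and let $\tau$ lie in a flat window and have no fault at scale $s$. Suppose that every bucket that covers $\tau$ in its weight probe from a scale $s'>s$ is intact at $s'$ and sound at $s'+1$. Then $\tau$ is sound at $s$.*
2. *Let $1\le s\le S$. Suppose that $\tau$ and all buckets that cover it in its location probes at scale $s$ are sound at their respective scales. Then $\tau$ is intact at $s$.*

*Proof.* (1) Since (F2) does not occur, $\tau$ has total weight $x(A_\tau^s)$ in the probe. A covering bucket $\tau'$ that is intact at $s'$ has total weight $x(A^{s'+1}_{\tau'})$ in the probe. Substituting (1) into (3) and using (5)–(7),
$$|\hat x^s_\tau-x(A^s_\tau)|\le|I_\tau|+\sum_{s'>s}\frac{K_{s'+1}}2\cdot3\lambda K_{s'+1}^{-2}\le\mu_\tau K_{s+1}^{-1/4}+\frac{3\lambda}{K_{s+2}}\le3\lambda K_s^{-2}.$$
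The last step uses $\mu_\tau\le2\lambda$ and $K_{s+1}^{-1/4}=K_s^{-2}$.

(2) Let $\mathcal G$ consist of $\tau$ and the buckets that cover it. Any bucket that covers a member of $\mathcal G$ is itself in $\mathcal G$. By (F1), each member has at most one support edge. Let its *true label* be the label of that edge, or $0$ if it has none.

We use induction over the $b$ probes and, within a probe, over the decoding order. For each member $\tau'$, at scale $j$, we prove two claims:

- it keeps its support edge, if it has one;
- its term in (1) differs from the vector subtracted in (2) by at most $3\lambda K_j^{-2}$ in each coordinate.

If $\tau'$ has a support edge $e$, then $|\hat x^j_{\tau'}-x_e|\le3\lambda K_j^{-2}$. In a flat window this is (7). In an exact window it holds because $x_e>\lambda K_j^{-1/16}\ge\lambda/m$, so $e$ is the distinguished edge, and $1/m\le K_j^{-2}$.

Let $\phi$ be the true label of $\tau'$. The unprocessed buckets in its block do not affect $z_{\tau'}(y^{\rm res})$, by (6). The processed buckets that do affect it belong to $\mathcal G$. By (5), the induction hypothesis and the absence of (F3),
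$$\Big|z_{\tau'}(y^{\rm res})-\hat x^j_{\tau'}\frac{\phi}{L_j}\Big|\le\mu_{\tau'}K_j^{-1/4}+\sum_{i\ge j}\frac{K_i}2\cdot3\lambda K_i^{-2}\le2\mu_{\tau'}K_j^{-1/4},\tag{8}$$
where the sum includes the weight error of $\tau'$ itself.

Suppose that $\tau'$ has a support edge or that the window is exact. Then $\hat x_{\tau'}^j\ge\mu_{\tau'}K_j^{-1/16}/4$. In a flat window this follows from (F1), (7) and $\mu_{\tau'}\le2\lambda$, and in an exact window $\hat x_{\tau'}^j=\mu_{\tau'}$. The values compared in (2) are therefore at least $\mu_{\tau'}K_j^{-3/16}/4$ apart, which is more than twice the bound in (8). So $\hat\phi_{\tau'}=\phi$. Since no support edge of $\tau'$ is pruned, both claims follow.

In the remaining case the window is flat and $\tau'$ has no support edge. Its term in (1) is zero, and $|\hat x^j_{\tau'}|\le3\lambda K_j^{-2}$ by (7). The claims then hold whichever label is decoded. ∎

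**Proof of Theorem 1.** Lemma A.1 bounds the number of measurements, and every step takes polynomial time.

By maximality of $S$ we have $K_{S+1}^{64}=K_{S+3}>m^{1/8}$, so $p_{S+1}\le m^{-4}$. By Lemma A.2, the output contains an edge outside the support with probability at most $m^{-2}$.

Among the buckets in flat or exact windows, let $U_s$ be the expected number that are not sound at scale $s$, and $D_s$ the expected number that are not intact. A bucket with block length $k$ covers fewer than $k$ buckets of any given scale. Lemmas A.3 and A.5 therefore give
$$D_s\le\sum_{s\le j\le S}K_jU_j,\qquad U_s\le MK_s^{-100}+\sum_{s<j\le S}K_{j+1}\,(D_j+U_{j+1}).$$
Downward induction from $s=S+1$ yields $U_s\le2MK_s^{-100}$ and $D_s\le4MK_s^{-99}$. Indeed, under the induction hypothesis the last sum is at most $\sum_{j>s}6MK_j^{-91}\le MK_s^{-100}$.

An edge $e$ with $x_e\ge2$ can be missed only for one of the following reasons. In each item we assume that the earlier ones do not apply.

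1. Its bucket receives an adjacent edge or another support edge. This has probability at most $3m/M=0.003$. Outside this case, different edges $e$ have different buckets.
2. Its bucket has $|\xi_\tau|>K_0^{-2}$. By Chebyshev's inequality this has probability at most $1/K_0$. Otherwise $\mu_\tau\ge1$.
3. Its bucket lies in the incomplete window or in a steep window that is not exact. By Lemma A.4, this affects $o(m)$ edges in expectation.
4. It is lost at scale $0$. In each of these probes $|z_\tau(y)-\mu_\tau\phi(e)/L_0|\le K_0^{-2}+|I_\tau|$, with $I_\tau\sim\mathcal N(0,\lambda^2/K_0)$. The label is decoded correctly if $|I_\tau|\le\mu_\tau K_0^{-1/4}$. So this case has probability at most $bK_0^{-1/2}$.
5. Its bucket is not intact at some scale $1\le s\le S$. This affects at most $\sum_sD_s\le8MK_1^{-99}$ edges in expectation.

For large $K_0$ and $m_*$, the expected number of missed edges is at most $m/100$. By Markov's inequality, more than $m/8$ are missed with probability at most $0.08$. The total failure probability is at most $0.08+m^{-2}\le0.1$. ∎

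## B Proofs for Matching Identification

**Proof of Lemma 2.** Take indices modulo $n$. For $(i,j)\in\mathcal C$ and $h\in\{1,2\}$, define
$$g^h_{ij}=\theta_{ij}+\theta_{i+1,j+h}-\theta_{i,j+h}-\theta_{i+1,j}.$$
The row and column effects cancel. If $(i,j)$ is correct, neither subtracted pair is correct, so $g^h_{ij}\ge w_i$. If it is not correct, choose $h$ such that $(i+1,j+h)$ is not correct either. Then $g^h_{ij}\le0$.

Fix $h$. Each $g^h_{ij}$ involves a $2\times2$ square, which shares a row or column with fewer than $6d$ other squares. Greedy coloring splits the squares into at most $6d$ classes, within which all rows and columns are disjoint.

For one class, take a Hadamard matrix $Q$ of order $P'\in[2P,4P)$ and assign a different column to each square. For each row $u$ of $Q$, play two permutations. In the square with column $c$, the first uses the two added pairs if $Q_{uc}=1$, and the two subtracted pairs otherwise. The second makes the opposite choices. Both are completed in the same way outside the squares. The reward difference is $\sum_cQ_{uc}\,g_c+\mathcal N(0,2\sigma^2)$. Multiplying the vector of differences by $Q^\top/P'$ gives unbiased Gaussian estimates of variance $2\sigma^2/P'\le\sigma^2/P$. ∎

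**Proof of Theorem 3.** The bounds on rounds and time follow from the cap on step 1 and Lemma 2. Assume $B\ge H$ and $m_0\ge\max\{m_*,100\}$.

*One trial.* Suppose that all fixed pairs are correct. A trial with parameter $r$ uses at least $mr$ and at most $O(mr)$ rounds, and it proposes at most $2m$ pairs. By Lemma 2 and the Gaussian tail bound, it accepts an incorrect pair with probability at most $2m\exp(-m)$.

Let $r_*(m)=4\sigma^2/w^2_{(\lceil m/2\rceil)}$. If $r\ge r_*(m)$, at least $m/2$ remaining rows have $w_i\ge2\sigma/\sqrt r$. With probability at least $0.9/3$, identity (4) holds and Alg. 1 succeeds. Each missed edge accounts for at most two rows, so the correct pairs of at least $m/4$ of these rows are proposed. They are all accepted except with probability $2m\exp(-m)$. The trial therefore ends the stage with probability at least $1/4$.

*Cost of step 1.* Consider step 1 without its cap, stopped when an incorrect pair is first accepted. Once $r\ge r_*(m)$, each further doubling has probability at most $(3/4)^{10}<0.06$. Given its starting state, the expected cost of a stage is thus
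$$O\big(m+B/m+m\,r_*(m)\big).$$
The number of remaining rows shrinks by a factor of at least $4/3$ per stage, so the first two terms sum to $O(n+B)$. For the third term,
$$m\,r_*(m)\le32\sum_{m/4<k\le m/2}\frac{\sigma^2}{w_{(k)}^2}.$$
Every index $k$ here is at least $2$ and occurs in at most three stages. The total expected cost is therefore at most $C_1B$, for a constant $C_1$ that does not depend on $m_0$. By Markov's inequality, the cap is reached before any incorrect acceptance with probability at most $0.01$.

*Incorrect acceptances.* A trial completed within the cap has $B/m^2\le r\le100C_1B/m$. So there are $O(\log m)$ such trials with $m$ remaining rows. An incorrect pair is accepted with probability at most $\sum_{m>m_0}O(m\log m)\exp(-m)$. We choose $m_0$ to make this at most $0.01$.

*Step 2.* Since $B\ge v$, all rows except possibly one have $w_i\ge\sigma/\sqrt B$. Take $C_2=800m_0^2$. By Chebyshev's inequality, with probability at least $0.99$ all of the at most $2m_0^2$ statistics deviate from their means by less than $\sigma/(2\sqrt B)$. Then only correct pairs are fixed, and at most one row is left. The unique extension is $\pi$. ∎

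**Proof of Theorem 4.** A permutation other than $\pi$ contains at least two incorrect pairs. Choose two of them before scoring. The learner can stop only if one of their scores exceeds $\kappa_t$. By Lemma 2, this has probability at most $2\cdot\delta/(4t^2)$. Summing over $t$ bounds the error probability by $\delta$.

Let $t_*$ be the first $t\ge1$ with
$$B_t\ge160H\qquad\text{and}\qquad B_t\ge8v\log(4t^2/\delta).$$
Both conditions persist for $t\ge t_*$, and the second gives $\kappa_t\le w_{(2)}/2$. For such $t$, Alg. 2 returns $\pi$ with probability at least $0.95$. Given this, Chebyshev's inequality bounds the probability that one of the $n-1$ heaviest pairs scores at most $\kappa_t$ by
$$\sum_{k\ge2}\frac{8\sigma^2}{B_t\,w_{(k)}^2}\le0.05 .$$
Each iteration from $t_*$ on thus stops with probability at least $0.9$, so $\mathbb E[T]=O(B_{t_*})$.

If $t_*=1$, or if the first condition fails at $t=t_*-1$, then $B_{t_*}=O(H+v_0)$. Otherwise $B_t<8v\log(4t^2/\delta)$ at $t=t_*-1$. With $\zeta=v/(n+v_0)$, this implies $2^{t/2}=O(\zeta\log(1/\delta))$. Hence
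$$\log(4t^2/\delta)=O\big(\log(1/\delta)+\log\log(3+\zeta)\big),$$
which gives the stated bound on $B_{t_*}=2B_t$. ∎

## C Proof of the Lower Bound

**Proof of Theorem 5.** Relabel the rows so that $w_1\le\dots\le w_n$. Fix $k\ge2$ and $\pi$, and let $\pi'$ be $\pi$ with the values at $1$ and $k$ exchanged. The two instances differ only on
$$\mathcal D=\{(1,\pi(1)),(k,\pi(k))\}\qquad\text{and}\qquad\mathcal D'=\{(1,\pi(k)),(k,\pi(1))\}.$$
No permutation meets both sets. Under either type of feedback, a round that meets one of them contributes at most $2w_k^2/\sigma^2$ to the KL divergence between the instances. Other rounds contribute nothing.

Let $h_k=\lfloor\sigma^2/(200w_k^2)\rfloor$. Truncate the interaction when the learner stops, or when it proposes its $(h_k+1)$-th action meeting $\mathcal D$ or its $(h_k+1)$-th action meeting $\mathcal D'$. In the last two cases we truncate before the reward is observed. Call these two events $\mathcal E$ and $\mathcal E'$, and let $\mathcal O$ be the event that the learner stops before either occurs and outputs $\pi$.

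The accumulated divergence up to truncation is at most $4h_kw_k^2/\sigma^2\le1/50$. By Lemma D.2 and Pinsker's inequality, the probability of each of the three events differs by at most $0.1$ between the instances. Correctness gives
$$\mathbb P_\pi(\mathcal O)+\mathbb P_\pi(\mathcal E)+\mathbb P_\pi(\mathcal E')\ge1-\delta,\qquad\mathbb P_{\pi'}(\mathcal O)\le\delta .$$
Combining these facts,
$$\mathbb P_\pi(\mathcal E')+\mathbb P_{\pi'}(\mathcal E)\ge1-2\delta-0.2\ge0.3.\tag{9}$$

Let $T_k(\pi)$ be the number of rounds of the full interaction in which the action contains $(1,\pi(k))$ or $(k,\pi(1))$. On $\mathcal E'$ we have $T_k(\pi)\ge h_k+1$, and on $\mathcal E$ we have $T_k(\pi')\ge h_k+1$. The map $\pi\mapsto\pi'$ is an involution, so averaging (9) gives
$$\frac1{n!}\sum_\pi\mathbb E_\pi[T_k(\pi)]\ge0.15\,(h_k+1).$$
Every action has one pair in row $1$ and one in column $\pi(1)$. Hence $\sum_{k\ge2}T_k(\pi)\le2T$, and
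$$\frac1{n!}\sum_\pi\mathbb E_\pi[T]\ge0.075\sum_{k\ge2}\max\Big\{1,\frac{\sigma^2}{200\,w_k^2}\Big\}=\Omega(H).$$

For the confidence term, take $k=2$ and do not truncate. Applying Lemma D.2 to the event that the output is $\pi$ gives
$$\frac{2w_2^2}{\sigma^2}\,\mathbb E_\pi[T]\ge\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}\delta=\Omega\Big(\log\frac1\delta\Big).$$
Averaging the two bounds proves the theorem. ∎

## D Probability Results

**Lemma D.1.** *Let $\phi$ be uniform on $\{1,\dots,L\}$ and, given $\phi$, let $Y\sim\mathcal N(y_0+g_\phi,\lambda^2I)$ with $\|g_\phi\|\le\lambda$. Then every function $f$ satisfies $\mathbb P(f(Y)=\phi)\le\sqrt{3/L}$.*

*Proof.* Let $\mathbb P_0=\mathcal N(y_0,\lambda^2I)$. The likelihood ratio $d\mathbb P_\phi/d\mathbb P_0$ has second moment $\exp(\|g_\phi\|^2/\lambda^2)\le3$ under $\mathbb P_0$. Two applications of the Cauchy–Schwarz inequality give
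$$\frac1L\sum_\phi\mathbb P_\phi(f=\phi)\le\frac1L\sum_\phi\sqrt{3\,\mathbb P_0(f=\phi)}\le\sqrt{3/L}.\qquad∎$$

**Lemma D.2** (Kaufmann et al., 2016, Lemma 1). *Consider a learner in two environments, in which action $\rho$ produces an observation with law $\nu_\rho$ and $\nu'_\rho$ respectively, and suppose these laws are mutually absolutely continuous. Let $\rho_t$ be the action in round $t$, let $T$ be a stopping time that is almost surely finite in both environments, and let $\mathcal A$ be an event determined at time $T$. Then*
$$\mathbb E\sum_{t=1}^T\mathrm{KL}(\nu_{\rho_t}\,\|\,\nu'_{\rho_t})\ge\mathrm{kl}\big(\mathbb P(\mathcal A),\mathbb P'(\mathcal A)\big),$$
*where $\mathrm{kl}$ is the KL divergence between Bernoulli distributions.*

We include the learner's internal randomness in the information at time zero. The next proposed action is then determined by the past, so the truncation in App. C is a stopping time.
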